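# A SHORT PROOF OF WOLFE'S CONVERGENCE THEOREM FOR ASCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfe's convergence theorem for ascent methods is proved, for all four kinds of serious step and under his continuity hypothesis, from a single estimate of the slope near the start of a step.

**1. Introduction.** An ascent method passes from $x_n$ to $x_{n+1}=x_n+t_ny_n$ without lowering the value of a real function $f$. If the values $f(x_n)$ stay bounded, the gains made by the individual steps tend to zero. One would like to conclude that the slopes with which the steps begin tend to zero as well. Wolfe [1] showed that this holds along any subsequence of steps he called *serious*, provided the directional derivatives have a weak form of uniform continuity. His theorems on stationary points follow from that result.

The purpose of this note is to prove it directly. Seriousness is defined by means of a constant $\varepsilon$, and it is preserved when $\varepsilon$ is decreased. The same $\varepsilon$ can therefore serve as the tolerance in the limit to be proved. One inequality then shows that every sufficiently late serious step with initial slope at least $\varepsilon$ gains a fixed amount, and bounded values allow only finitely many such steps. The only tool is the mean value theorem in one variable.

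Sections 2 and 3 recall Wolfe's definitions. The proof is in § 4, and § 5 deduces the statements about gradients. Two examples in § 6 show the role of the hypotheses, and § 7 compares the argument with earlier ones.

**2. Preliminaries.** Let $f$ be a real function on a real normed linear space. An *ascent sequence* is an infinite sequence

$$x_{n+1}=x_n+t_ny_n,\qquad t_n>0,\quad |y_n|=1,$$

for which each function

$$\phi_n(s)=f(x_n+sy_n)-f(x_n),\qquad 0\le s\le t_n,$$

is differentiable (from one side at the endpoints), and for which the *initial slope* and the *gain*,

$$\bar D_n=\phi_n'(0),\qquad \Delta f_n=\phi_n(t_n)=f(x_{n+1})-f(x_n),$$

are nonnegative. The *ascent path* is the union of the segments $[x_n,x_{n+1}]$. Throughout, $S$ denotes an infinite set of indices.

DEFINITION. The slopes are *sufficiently continuous* on $S$ if to each $e>0$ there correspond $N$ and $d>0$ with

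$$|\phi_n'(s)-\bar D_n|<e\qquad\text{for } n\in S,\ n\ge N,\ 0\le s\le\min\{d,t_n\}.\tag{1}$$

This is the hypothesis of [1, § 2], imposed only at points of the step itself. Clearly $d$ may be replaced by any smaller positive number.

**3. Serious steps.** Fix $\varepsilon$ with $0<\varepsilon<1$. In the present notation, Wolfe's five properties of the $n$th step read as follows:

(i) $\Delta f_n\ge\varepsilon$;

(ii) $t_n\ge\varepsilon\min\{1,\bar D_n\}$;

(iii) $\Delta f_n\ge\varepsilon t_n\bar D_n$;

(iv) $\phi_n'(s_n)\le(1-\varepsilon)\bar D_n$ for some $s_n\in[0,t_n]$ such that $\phi_n$ is nondecreasing on $[0,s_n]$;

(v) $\Delta f_n\ge\phi_n(s_n)$ for the same $s_n$.

DEFINITION. A step is *serious* if it has property (i), or both properties in one of the pairs (ii), (iii); (iii), (iv); (iv), (v).

Since $\bar D_n\ge0$, each of the five properties remains true when $\varepsilon$ is replaced by a smaller positive number.

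The pair (iv), (v) relaxes the exact line searches of Curry [2] and Cauchy [3]. What are now called the Wolfe conditions [4, § 3.1] consist of (iii) and the inequality of (iv) at $s_n=t_n$, usually with two different constants.

**4. The convergence theorem.** The plan is to show that (ii) or (iv) forces a step to have a definite length, and that (iii) or (v) turns this length into a definite gain.

THEOREM 1 (Wolfe). *Suppose that the steps of an ascent sequence with indices in $S$ are serious, and that the slopes are sufficiently continuous on $S$. Then $f(x_n)\to\infty$, or else $\bar D_n\to0$ along $S$.*

*Proof.* Assume that the nondecreasing sequence $f(x_n)$ is bounded, so that $\Delta f_n\to0$. The steps in $S$ are serious for every sufficiently small $\varepsilon\le\frac12$. It is therefore enough to show, for each such $\varepsilon$, that only finitely many $n\in S$ have $\bar D_n\ge\varepsilon$.

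Choose $N$ and $d\le\varepsilon^2$ so that (1) holds with $e=\varepsilon^2$. Let $n\in S$, $n\ge N$ and $\bar D_n\ge\varepsilon$. Then

$$\phi_n'(s)>\bar D_n-\varepsilon^2\ge(1-\varepsilon)\bar D_n\ge\varepsilon^2\qquad\text{for }0\le s\le\min\{d,t_n\}.\tag{2}$$

If (ii) holds, then $t_n\ge\varepsilon^2\ge d$. If (iv) holds, then $t_n\ge s_n>d$ by (2). Either of these together with (iii) gives $\Delta f_n\ge\varepsilon^2d$. The pair (iv), (v) gives

$$\Delta f_n\ge\phi_n(s_n)\ge\phi_n(d)\ge\varepsilon^2d,$$

the last inequality by (2) and the mean value theorem. Property (i) gives $\Delta f_n\ge\varepsilon\ge\varepsilon^2d$.

Thus $\Delta f_n\ge\varepsilon^2d$ for every such $n$. Since $\Delta f_n\to0$, there are only finitely many of them. ∎

Of (1), only the lower bound $\phi_n'(s)>\bar D_n-e$ was used. Also, the monotonicity required in (iv) was used only together with (v), so the proof applies unchanged to the Wolfe conditions in their present-day form.

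The estimate of the gain over an initial segment of fixed length is Wolfe's; it occurs in the last case of his proof. Bounding first the length and then the gain is the method of Ortega and Rheinboldt [5, § 14.2], whose treatment is the closest to this one that I know.

**5. Stationary points.** Suppose now that $f$ has a Fréchet derivative $\nabla f$ at each point of the ascent path. We write $y\cdot\nabla f$ for its value at the vector $y$, and $|\nabla f|$ for its norm as a linear functional. Fix $\delta>0$. Following [1], a serious step is *very serious* if

$$\bar D_n=y_n\cdot\nabla f(x_n)\ge\delta|\nabla f(x_n)|.\tag{3}$$

Because $|y_n|=1$, we have

$$|\phi_n'(s)-\bar D_n|\le|\nabla f(x_n+sy_n)-\nabla f(x_n)|\qquad\text{for }0\le s\le t_n.\tag{4}$$

THEOREM 2 (Wolfe). *Suppose that the steps in $S$ are very serious and that $\nabla f$ is uniformly continuous on the ascent path. Then $f(x_n)\to\infty$, or else $\nabla f(x_n)\to0$ along $S$.*

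*Proof.* The two points in (4) lie on the path at distance $s$, so uniform continuity gives (1). Apply Theorem 1 and then (3). ∎

THEOREM 3 (Wolfe). *Suppose that the steps in $S$ are very serious, that $x_n\to x$ along $S$, and that $\nabla f$ exists and is continuous at $x$. Then $\nabla f(x)=0$.*

*Proof.* Given $e>0$, choose $d>0$ so that $|\nabla f(z)-\nabla f(x)|<e/2$ for all $z$ on the path with $|z-x|\le2d$. Choose $N$ so that $|x_n-x|\le d$ for $n\in S$, $n\ge N$. Then (4) gives (1). Since $f$ is continuous at $x$, the values $f(x_n)$ do not tend to infinity. By Theorem 1 and (3), $\nabla f(x_n)\to0$ along $S$, and hence $\nabla f(x)=0$. ∎

Continuity of $\nabla f$ at $x$ is not written into Theorem 3 of [1], but it is the hypothesis of Lemma 1 there, on which that theorem rests. Example 1 below shows that it cannot be omitted. For the present-day Wolfe conditions, a statement corresponding to Theorem 2 is in Fletcher [6, § 2.5]. Mannel [7, § 4.2] gives counterparts of both theorems for a quasi-Newton method in Hilbert space.

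**6. Two ascent paths.** Both examples are on the real line, with $y_n=1$, so that (3) holds with $\delta=1$.

EXAMPLE 1 (Continuity is needed). Let $f(x)=x+2x^2\sin(1/x)$ and $f(0)=0$. Then $f$ is differentiable, $f'(0)=1$, and $f<0$ on $(-\frac12,0)$. At the point $-1/(k\pi)$, $k=1,2,\dots$, the derivative is $3$ for odd $k$ and $-1$ for even $k$.

Start at $x_0=-1/\pi$. Given $x_n=-1/(k\pi)$ with $k$ odd, let $z_n<0$ be the first zero of $f'$ to its right. Take for $x_{n+1}$ another point with odd $k$, so close to $0$ that $x_{n+1}>z_n$ and $f(x_{n+1})\ge f(z_n)$. Every step satisfies (iv) and (v), and $x_n\to0$. Yet $\bar D_n=3$ for all $n$, and the limit is not stationary.

EXAMPLE 2 (No rate follows). Let $a_0,a_1,\dots$ be any positive numbers tending to zero, and put $x_n=-2^{-n}$. Let $f'$ equal $a_n$ at $x_n$, vanish at the midpoint of each $[x_n,x_{n+1}]$, and be linear between consecutive points so specified. Set $f'=a_0$ to the left of $-1$ and $f'=0$ on $[0,\infty)$.

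Then $f'$ is uniformly continuous, $f$ is nondecreasing and bounded above, and $\Delta f_n=t_n(a_n+a_{n+1})/4$. Properties (iii), (iv) and (v) hold with $\varepsilon=\frac14$ and $s_n=t_n/2$, while $\bar D_n=a_n$. The convergence in Theorems 1 and 2 can thus be arbitrarily slow.

**7. Comparisons and a caution.** The proof in [1] passes to a subsequence of a subsequence of the serious steps. It uses two auxiliary lemmas and divides the four kinds of step into seven branches, according to the limiting behavior of the lengths and slopes. In § 4 the lemmas, the extractions and the subdivisions all disappear. The distance $d$ is chosen before the step is examined, and every kind of step yields the same bound $\varepsilon^2d$.

Ortega and Rheinboldt [5, § 14.2] assume a uniformly continuous gradient. They introduce forcing functions, construct a reverse modulus of continuity, prove that it is a forcing function, and then treat the step rules in separate theorems. Letting $\varepsilon$ serve as the tolerance replaces this apparatus by the one number $d$ that the hypothesis already supplies.

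The argument most often taught is associated with Zoutendijk [8]; see [4, Theorem 3.2], and [9] for a recent formal verification. For bounded values $f(x_n)$ and a Lipschitz gradient, it derives $\sum\bar D_n^2<\infty$ from the present-day Wolfe conditions. It cannot give Theorem 1 or Theorem 2, since by Example 2 that series may diverge under their hypotheses.

Finally, there are short proofs for particular rules, such as Fletcher's argument by contradiction [6, § 2.5] and Christianson's proof [10] for de-linked Goldstein and Wolfe conditions. For the present-day Wolfe conditions alone, the argument in [6] is already about as brief as § 4, and little is saved in that special case. The simplification claimed here concerns the whole of Wolfe's theorem: one estimate of comparable length covers all four kinds of step, mixed in any order, with no continuity assumed beyond (1).
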